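# On Near-Tight Approximation of Welfare- and Revenue-Maximizing Restricted Envy-Free Pricings for Size-Interchangeable Bidders

Claude

*Autonomous unpublished manuscript*

A size-interchangeable bidder earns a reward only if it obtains a prescribed number of goods from among the types it accepts. In a **Restricted Envy-Free Pricing** (REFP), each type has one price and every winner receives a utility-maximizing bundle. Areyan Viqueira, Greenwald and Naroditskiy computed, in polynomial time, a REFP whose welfare is within a factor $m\sqrt{I^*}$ of optimal, where $m$ is the number of bidders and $I^*$ is the largest demand. For revenue they gave a heuristic.

We determine the approximability of both objectives in terms of the number $n$ of *types* of goods, up to a factor $n^{\epsilon}$. For arbitrary supplies and demands written in binary, we give deterministic polynomial-time algorithms with ratio $6\sqrt n+12$ for welfare, and $O(\min\{\sqrt n+\log I^*,\,n\})$ for the revenue of the best REFP. Neither ratio depends on the supplies or on the number of bidders. When demands are written in unary, the revenue ratio can also be made $O(\sqrt{n\log n})$.

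Unless P = NP, the exponents of $n$ cannot be improved. On markets with $\log I^*\le n^\beta$, the best exponent is $1/2$ for welfare and $\min\{1,\max\{1/2,\beta\}\}$ for revenue.

## 1 INTRODUCTION

In a **centralized combinatorial matching market** (CCMM), a seller offers $n$ types of goods, each in limited supply, to $m$ bidders. A **size-interchangeable** (SI) bidder needs a fixed total quantity, in any mixture of the types it accepts. Display advertising is a typical application: a campaign needs a given number of impressions from a set of user segments. Such a market may have few types but very many copies, so we seek guarantees that depend on the number of types.

Walrasian equilibria can fail to exist for SI bidders. Areyan Viqueira, Greenwald and Naroditskiy [2017], henceforth AGN, therefore introduced **Restricted Envy-Free Pricing** (REFP), which requires only the winners to be envy-free. Their main result is a polynomial-time construction of a REFP. It combines a greedy allocation, with welfare ratio $m\sqrt{I^*}$ (their Theorem 3.2), and a linear description of the prices that support a given allocation (their Theorem 3.6). They note that serving a single bidder already has ratio $m$, and they leave tighter bounds for future work. Their revenue heuristic for SI bidders comes with no guarantee.

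Better welfare ratios follow from other work, mostly by treating each copy as a separate good. If $\bar N$ is the total number of copies, general combinatorial auction algorithms give $O(\sqrt{\bar N})$ [Blumrosen and Nisan, 2005]. Results on matchings with lower quotas give $I^*+1$ [Arulselvan et al., 2018]. For constant $I^*$, recent set packing algorithms give $(1/4+\epsilon)I^*+O_\epsilon(1)$ [Hu et al., 2026]. In terms of types alone, the best ratio we know of is $O(n)$, from rounding sparse packing programs [Bansal et al., 2012].

For revenue, Cheung and Swamy [2008] obtain $O(\sqrt n\log N_{\max})$ for single-minded bidders, where $N_{\max}$ is the largest supply, and they keep the losers envy-free too. Elbassioni et al. [2010] extend the method to other valuations, for a problem in which winners need only afford their bundles. Both reductions multiply a welfare ratio by a logarithm. Ignoring the losers' envy has also been studied as *buyer preselection*, with ratios expressed in the number of bidders [Bilò et al., 2022]. The closest result to ours is the $O(\sqrt{n\log n})$ ratio of Chalermsook et al. [2013b] for unlimited supply, with bidders who either are all single-minded or all demand one good.

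In this paper, we prove the following for SI markets.

1. **Welfare.** In polynomial time one can find a REFP whose welfare is within $\min\{6\sqrt n+12,\ m\}$ of optimal (Theorem 3.3).
2. **Revenue.** In polynomial time one can find a REFP whose revenue is within $O(\min\{\sqrt n+\log I^*,\ n\})$ of that of the best REFP (Theorem 4.4). This is our main result. The ratio is $O(\sqrt n)$ whenever $I^*\le 2^{\sqrt n}$, for any supplies and any number of bidders.
3. **Special cases.** When every bidder demands one good, the revenue ratio is $O(\sqrt n)$, which improves on Chalermsook et al. even for unlimited supply (Corollary 5.1). For demands written in unary, $O(\sqrt{n\log n})$ is achievable (Theorem 5.2).
4. **Hardness.** Unless P = NP, the exponents in items 1 and 2 are optimal on each class of markets with $\log I^*\le n^\beta$ (Theorem 6.1).

The revenue bound cannot be proved by comparison with optimal welfare alone, since welfare can exceed revenue by a factor $\ln m$ when $n=I^*=1$. We instead use two features of SI bidders. First, a cheapest bundle can be chosen to use at most one type partially. Second, some revenue-maximizing REFP gives a mixture of types to fewer than $n$ winners. We compare only those winners with a welfare benchmark, and handle all others by dynamic programming over sets of types.

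Several tools are borrowed. Our rounding uses sampling and alteration in the manner of Bansal et al. [2012], together with the familiar split into large and small bundles. Reading prices from the dual of a program with reduced supplies is due to Cheung and Swamy [2008]. Dividing the types into groups, and balancing the resulting loss against a logarithmic ratio, is due to Chalermsook et al. [2013b]. The lower bounds adapt known reductions, credited in Section 6.

Section 2 describes the model. Section 3 computes allocations and prices from a linear program. Section 4 proves the main theorem, Section 5 treats two special cases, and Section 6 gives the lower bounds. Two longer proofs appear in the appendix.

## 2 MODEL AND SOLUTION CONCEPTS

A **market** has a set $U$ of $n$ types and a set of $m$ bidders. Type $i$ has integer supply $N_i\ge1$. Bidder $j$ accepts the types in $\Gamma_j\subseteq U$, and has integer demand $I_j\ge 1$ and rational reward $R_j>0$. Let $I^*=\max_j I_j$ and $R^*=\max_j R_j$. Numbers are written in binary unless we say otherwise, and $\log$ has base 2.

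The **bundles** of bidder $j$ are
$$B_j=\Big\{b\in\mathbb Z^n:\ 0\le b_i\le N_i,\quad b_i=0\text{ for }i\notin\Gamma_j,\quad \sum_i b_i=I_j\Big\}.$$
We discard bidders with $B_j=\emptyset$. As in AGN, an **allocation** $X=(x_{ij})$ gives each bidder either nothing or a bundle $X_j\in B_j$. In the latter case $j$ is a **winner**. The allocation is **feasible** if $\sum_j x_{ij}\le N_i$ for all $i$.

For prices $p\in\mathbb R^n_{\ge0}$, let $c_j(p)=\min_{b\in B_j}p\cdot b$. Bidder $j$ **demands** $b\in B_j$ if $p\cdot b=c_j(p)\le R_j$.

*Definition 2.1.* A **REFP** is a pair $(X,p)$ in which $X$ is feasible and every winner demands its bundle. Its **welfare** is the sum of the winners' rewards, and its **revenue** is $\sum_j p\cdot X_j$.

Let $\mathrm{WEL}$ be the largest welfare of a feasible allocation, and $\mathrm{REV}$ the largest revenue of a REFP. Then $\mathrm{REV}\le\mathrm{WEL}\le mR^*$. The **single-winner outcome** serves only a bidder $j$ with $R_j=R^*$ and prices all types at $R_j/I_j$. It is a REFP with revenue $R^*$.

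We use AGN's characterization (their Theorem 3.6). A feasible outcome is a REFP exactly when every winner $j$ can afford its bundle and satisfies the **Compact Condition**:
$$x_{ij}>0,\quad k\in\Gamma_j,\quad x_{kj}<N_k\quad\Longrightarrow\quad p_i\le p_k .$$
Consequently, each of the following operations turns a REFP into a REFP:

- (O1) deleting winners;
- (O2) raising the price of a type of which no copy is sold;
- (O3) applying one nonnegative nondecreasing function to all prices, provided every winner can still afford its bundle.

*Example 2.2.* (Losers' envy) There is one type, with $N\ge3$ copies. One bidder has demand 1 and reward 2, and another has demand $N$ and reward $N$. The second can win only at a price of at most 1, and then the first is an envious loser. So $\mathrm{REV}=N$, while outcomes with no envy at all have welfare at most 2. Our guarantees therefore require the restriction to winners.

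*Example 2.3.* (Welfare versus revenue) There is one type, with $m$ copies, and $I_j=1$, $R_j=1/j$. Then $\mathrm{WEL}\ge\ln m$ and $\mathrm{REV}=1$.

## 3 COMPUTING REFP FROM A LINEAR PROGRAM

### 3.1 Finding Allocations

A bundle $b$ **exhausts** type $i$ if $b_i=N_i$. It is **normal** if $0<b_i<N_i$ for at most one $i$. Filling a demand in order of increasing price gives a cheapest bundle that is normal.

For rational $\lambda>0$, let $F(\lambda)$ be the value of the following program, which has a variable $z_{jb}\ge0$ for each bidder $j$ and each $b\in B_j$:
$$\mathrm{LP}(\lambda):\qquad \max\sum_{j,b}R_jz_{jb}\quad\text{s.t.}\quad \forall j:\ \sum_b z_{jb}\le1,\qquad \forall i:\ \sum_{j,b}b_iz_{jb}\le\lambda N_i .$$
Clearly $F(1)\ge\mathrm{WEL}$. The dual minimizes $\sum_j u_j+\lambda\,p\cdot N$ over $u,p\ge0$, subject to $u_j+p\cdot b\ge R_j$ for all $j$ and all $b\in B_j$.

LEMMA 3.1. *In polynomial time one can find an optimal solution $z$ of $\mathrm{LP}(\lambda)$, supported on polynomially many normal bundles, and prices $p$, such that $j$ demands $b$ whenever $z_{jb}>0$, and*
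$$F(2\lambda)-F(\lambda)\le\sum_{j,b}z_{jb}\,(p\cdot b).\tag{1}$$

PROOF. A cheapest bundle can be chosen normal. Hence the dual constraints for normal bundles imply the others, and the greedy rule separates them. The ellipsoid method then yields an optimal dual solution $(u,p)$, and an optimal primal solution supported on the polynomially many bundles it generates [Grötschel et al., 1988].

If $z_{jb}>0$, complementary slackness gives $u_j+p\cdot b=R_j$. Thus $b$ is affordable, and it is cheapest by dual feasibility. Complementary slackness for the supply constraints shows that the right side of (1) equals $\lambda\,p\cdot N$. Finally, $(u,p)$ is also dual feasible for $\mathrm{LP}(2\lambda)$, so
$$F(2\lambda)\le\sum_ju_j+2\lambda\,p\cdot N=F(\lambda)+\lambda\,p\cdot N.\qquad\square$$

Put $a=6\sqrt n+8$. The next lemma rounds a fractional solution, with a loss that falls to a constant as $\lambda$ decreases.

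LEMMA 3.2. *Let $z$ be feasible for $\mathrm{LP}(\lambda)$ and supported on a given list of pairs $e=(j,b)$ with $b$ normal. For any rational weights $w_e\ge0$, one can find in deterministic polynomial time a set $S$ of these pairs that forms a feasible allocation and satisfies*
$$\sum_e w_ez_e\le(4+\lambda a)\sum_{e\in S}w_e .$$

The proof is in the appendix. Normality matters because a normal bundle that touches many types exhausts all but one of them, so such bundles have little total mass.

THEOREM 3.3. *A REFP with welfare at least $\mathrm{WEL}/\min\{6\sqrt n+12,\ m\}$ can be found in deterministic polynomial time.*

PROOF. Apply Lemma 3.1 with $\lambda=1$, and then Lemma 3.2 with $w_{jb}=R_j$. Every winner demands its bundle at the prices of Lemma 3.1, and the welfare is at least $F(1)/(4+a)$. Return the better of this outcome and the single-winner outcome. □

### 3.2 Finding Prices, Given a Bound on the Number of Winners

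Let $\mathrm{WEL}_h$ be the largest welfare of a feasible allocation with at most $h$ winners. Algorithm 1 competes with this benchmark. Its own output may have any number of winners.

---

**ALGORITHM 1:** Prices from reduced supplies.

**Input**: A market and an integer $h\ge1$
**Output**: A REFP

1. Replace each $N_i$ by $\min\{N_i,hI^*\}$. Let $T=\lceil\log(nhI^*)\rceil$.
2. For $t=1,\dots,T$, obtain $(z,p)$ from Lemma 3.1 with $\lambda=2^{-t}$. Round $z$ by Lemma 3.2 with $w_{jb}=p\cdot b$, and record the resulting allocation with prices $p$.
3. Output the outcome of largest revenue among those recorded and the single-winner outcome.

---

THEOREM 3.4. *Algorithm 1 runs in polynomial time and outputs a REFP whose revenue $A$ satisfies*
$$\mathrm{WEL}_h\le\big(6\sqrt n+4\log(nhI^*)+13\big)A .$$

PROOF. Step 1 changes no set $B_j$, so a REFP of the new market is a REFP of the original one. Every feasible allocation with at most $h$ winners remains feasible. Hence $\mathrm{WEL}_h\le F(1)$, where $F$ now refers to the new market.

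Each recorded outcome is a REFP, and Lemmas 3.1 and 3.2 give
$$F(2^{-t+1})-F(2^{-t})\le(4+2^{-t}a)A\qquad(1\le t\le T).$$
Every bundle contains at least one copy. So a solution of $\mathrm{LP}(2^{-T})$ has total mass at most $2^{-T}nhI^*\le1$, and $F(2^{-T})\le R^*\le A$. Summing gives $F(1)\le(1+4T+a)A$. The claim follows from $T\le\log(nhI^*)+1$. □

## 4 REVENUE-MAXIMIZING REFP

### 4.1 The Structure of an Optimal Outcome

Call a winner **pure** if its bundle contains only one type, and **mixed** otherwise. Let $\mathrm{PURE}$ be the largest revenue of a REFP in which all winners are pure. The **support graph** of an allocation joins type $i$ to bidder $j$ when $x_{ij}>0$. The usual cycle-cancelling argument for transportation problems turns out to preserve every payment.

LEMMA 4.1. *Some revenue-maximizing REFP has a support graph that is a forest. It has at most $n-1$ mixed winners, and at most $2n$ edges are incident to them.*

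PROOF. Choose a revenue-maximizing REFP with the fewest support edges, and suppose the support graph has a cycle. Every type on the cycle is held by at least two winners, so $0<x_{ij}<N_i$ on each cycle edge. By the Compact Condition, the two types next to a bidder on the cycle have equal prices.

Alternately increase and decrease the entries along the cycle by the same integer, until one becomes zero. The quantity sold of each type is unchanged, as are the size and cost of each bundle. We obtain a REFP with the same revenue and fewer edges, a contradiction.

Now suppose there are $h$ mixed winners, with $d$ incident edges. These winners and the $n$ types span a forest, so $2h\le d\le h+n-1$. Hence $h\le n-1$ and $d\le2n$. □

COROLLARY 4.2. *Let $P$ be the total payment of the mixed winners in the outcome of Lemma 4.1. Then*
$$\mathrm{REV}\le P+\mathrm{PURE}\qquad\text{and}\qquad P\le\mathrm{WEL}_n\le nR^*.$$

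PROOF. By (O1), the pure winners alone form a REFP. There are fewer than $n$ mixed winners, and each pays at most its reward. □

### 4.2 Competing with the Pure Winners

Let $\mathcal R=\{R_j/I_j:1\le j\le m\}$ and $r^*=\max\mathcal R$. A **chain** on a nonempty set $G\subseteq U$ consists of sets and prices
$$\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_\ell=G,\qquad r_1>\dots>r_\ell,\qquad r_t\in\mathcal R .$$
It assigns price $r_t$ to the **layer** $S_t\setminus S_{t-1}$, and price $r^*$ to all types outside $G$. Bidder $j$ is **eligible** for layer $t$ if
$$\Gamma_j\cap G\subseteq S_t,\qquad \Gamma_j\cap(S_t\setminus S_{t-1})\ne\emptyset,\qquad r_tI_j\le R_j .$$

We sell a layer greedily, one type at a time. Offer the type to the eligible, still unserved bidders who accept it, in nonincreasing order of demand. Serve a bidder whenever its whole demand fits in the remaining supply of that type. (This is a standard rule for knapsacks with assignment restrictions; see Dawande et al. [2000].)

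For fixed $G$, the resulting revenue depends only on $(S_{t-1},S_t,r_t)$. Denote it by $v(S_{t-1},S_t,r_t)$. The **value** of a chain is the sum of these revenues over its layers.

---

**ALGORITHM 2:** Pricing one group of types.

**Input**: A market and an integer $g\ge1$
**Output**: A REFP with pure winners

1. Partition $U$ into $\lceil n/g\rceil$ groups of size at most $g$.
2. For each group $G$, form an acyclic graph with a source $(\emptyset,\infty)$ and nodes $(S,r)$ for $\emptyset\neq S\subseteq G$ and $r\in\mathcal R$. Whenever $S\subsetneq S'$ and $r>r'$, add an arc of length $v(S,S',r')$ from $(S,r)$ to $(S',r')$.
3. In each graph, find a longest path from the source to a node of the form $(G,r)$. This is a chain of maximum value on $G$.
4. Output the prices and sales of the best chain found.

---

LEMMA 4.3. *Algorithm 2 runs in time polynomial in $2^g$ and the input size. It outputs a REFP whose revenue $A$ satisfies $\mathrm{PURE}\le3\lceil n/g\rceil A$.*

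PROOF. Each graph has at most $2^gm+1$ nodes, which gives the running time.

A bidder can be eligible only for the last layer that meets $\Gamma_j$, so it is served at most once. If that layer is $t$, every type in $\Gamma_j$ costs at least $r_t$, and the bidder can afford $I_j$ copies at price $r_t$. Hence every chain yields a REFP whose revenue is the value of the chain.

Next, suppose the greedy rule sells $Q$ copies in a layer. We claim that any feasible pure allocation of that layer to eligible bidders sells at most $3Q$. Those of its winners whom the greedy rule also serves have total demand at most $Q$. Consider any other winner $j$, holding type $i$, so that $I_j\le N_i$. When the greedy rule offered $i$ to $j$, more than $N_i-I_j\ge0$ copies had been sold. Some earlier bidder had therefore been served from $i$, so at least $I_j$ copies had been sold. Together these bounds show that more than half of type $i$ was sold. The types that are more than half sold have total supply at most $2Q$, which proves the claim.

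Now take a pure REFP with revenue $\mathrm{PURE}$. Round each price up to the nearest member of $\mathcal R$, and replace prices above $r^*$ by $r^*$. If $j$ holds type $i$, then $p_i\le R_j/I_j\in\mathcal R$, so the new price of $i$ lies between $p_i$ and $R_j/I_j$. By (O3) we still have a REFP, and its revenue has not fallen.

Some group $G$ earns at least $\mathrm{PURE}/\lceil n/g\rceil$ in this outcome. The distinct prices on $G$ define a chain. By the Compact Condition, a pure winner holds a cheapest type in $\Gamma_j$. So every winner holding a type in $G$ is eligible for the layer of that type. By the claim, the value of this chain is at least a third of the revenue earned on $G$. □

### 4.3 Computing an Approximately Revenue-Maximizing REFP

---

**ALGORITHM 3:** Revenue maximization for SI bidders.

**Input**: A market
**Output**: A REFP

1. Run Algorithm 1 with $h=m$, and again with $h=n$.
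2. Run Algorithm 2 with $g=\lfloor\log m\rfloor+1$.
3. Output the outcome with the largest revenue.

---

THEOREM 4.4. *For every SI market, Algorithm 3 runs in deterministic polynomial time and outputs a REFP whose revenue $A$ satisfies*
$$\mathrm{REV}\le\min\big\{10\sqrt n+8\log n+4\log I^*+16,\ \ 4n,\ \ m\big\}\cdot A .$$

PROOF. Since $2^g\le2m$, the running time is polynomial. Put $\gamma=6\sqrt n+4\log(nI^*)+13$.

Case (i): $\log m\le\sqrt n$. Theorem 3.4 with $h=m$ gives
$$\mathrm{REV}\le\mathrm{WEL}_m\le(\gamma+4\sqrt n)A .$$

Case (ii): $\log m>\sqrt n$. Then $g>\sqrt n$, so $\lceil n/g\rceil\le\sqrt n+1$. Corollary 4.2, Theorem 3.4 with $h=n$, and Lemma 4.3 give
$$\mathrm{REV}\le\mathrm{WEL}_n+\mathrm{PURE}\le(\gamma+4\log n+3\sqrt n+3)A .$$

The first bound follows in both cases. For the other two, note that $A\ge R^*$. Thus $\mathrm{REV}\le nR^*+3nA\le4nA$, and $\mathrm{REV}\le mR^*\le mA$. □

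## 5 RESULTS IN TWO SPECIAL CASES

### 5.1 Singleton Markets

A market is a **singleton** market if $I^*=1$. Theorem 4.4 immediately gives the following.

COROLLARY 5.1. *In singleton markets with arbitrary supplies, the revenue-maximizing REFP problem has a deterministic polynomial-time $O(\sqrt n)$-approximation.*

When every $N_i\ge m$, each loser who can afford a good can also be served, so the outcome can be made envy-free for all bidders. This case is the unit-demand hypergraph pricing problem. Chalermsook et al. [2013b] gave an $O(\sqrt{n\log n})$-approximation for it, and ruled out ratio $n^{1/2-\epsilon}$ under the Exponential Time Hypothesis. Corollary 5.1 removes the logarithmic factor from their upper bound.

### 5.2 Demands Written in Unary

The term $\log I^*$ in Theorem 4.4 dominates only when demands are very large. If demands are written in unary, the input is then long enough to permit a more extensive search for the mixed winners.

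THEOREM 5.2. *For $n\ge2$, a REFP with revenue at least $\mathrm{REV}/O(\sqrt{n\log n})$ can be found in deterministic time polynomial in $I^*$ and the input size.*

The proof is in the appendix. By the next section, this guarantee is impossible in time polynomial in the binary input size, unless P = NP.

## 6 HARDNESS OF APPROXIMATION

We use the theorem of Zuckerman [2007]: for every $\delta>0$, it is NP-hard to estimate the independence number of a $v$-vertex graph within a factor $v^{1-\delta}$. Our first reduction is the standard one for single-minded bidders [Lehmann et al., 2002]. The second adapts the expanding sequences of Briest and Krysta [2011] and the graph-product method of Chalermsook et al. [2013a].

THEOREM 6.1. *Fix a rational $\beta>0$ and $0<\epsilon<1/2$, and let $\tau=\min\{1,\max\{1/2,\beta\}\}$. On markets with $\log I^*\le n^\beta$, it is NP-hard to approximate $\mathrm{WEL}$ within $n^{1/2-\epsilon}$, and NP-hard to approximate $\mathrm{REV}$ within $n^{\tau-\epsilon}$.*

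On these markets, Theorems 3.3 and 4.4 give ratios $O(n^{1/2})$ and $O(n^\tau)$.

PROOF. Let $H$ be a graph with $v$ vertices and independence number $\alpha$, where $v$ is sufficiently large.

*The exponent $1/2$.* Create a type of supply 1 for each vertex and each edge, so that $v\le n\le v^2$. Each vertex also becomes a bidder, with reward 1, who needs its own type and the types of all its incident edges. The feasible sets of winners are the independent sets. Pricing vertex types at 1 and edge types at 0 shows that $\mathrm{REV}=\mathrm{WEL}=\alpha$. Since $\log I^*\le\log n\le n^\beta$ and $n^{1/2-\epsilon}\le v^{1-2\epsilon}$, this proves the welfare claim, and the revenue claim for $\beta\le1/2$.

*The market for $\beta>1/2$.* Fix an integer $k>1/\epsilon$. Number the $q=v^k$ words of length $k$ over $V(H)$ as $1,\dots,q$, in lexicographic order. Two distinct words are adjacent if their letters at the first position where they differ are adjacent in $H$. Let $\Gamma_j$ consist of word $j$ and its neighbors.

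Each word $j$ gives a type of supply $2^q$, and a bidder with acceptable set $\Gamma_j$, demand $2^j$ and reward 1. Add types that nobody accepts until $n=\lceil q^{1/\tau}\rceil$. The market has polynomial size, and $\log I^*=q\le n^\beta$.

The words over a maximum independent set of $H$ are pairwise nonadjacent. Price each such type $j$ at $2^{-j}$, price all other types at 1, and serve each such bidder from its own type. This is a REFP, so $\mathrm{REV}\ge\alpha^k$.

*Expanding sequences.* Call an increasing sequence of words **expanding** if, for each member $j$, the set $\Gamma_j$ contains a *new* word, meaning one outside $\Gamma_{j'}$ for all earlier members $j'$. Let $\sigma_k$ be the greatest length of such a sequence. Clearly $\sigma_1\le v$. We claim that $\sigma_k\le v+\alpha\sigma_{k-1}$ for $k\ge2$.

Split an expanding sequence into consecutive blocks according to the first letter. Words with first letter $x$ all have the same neighbors among words with other first letters. So every member of the block of $x$, except the first, has a new word beginning with $x$. If $x$ is adjacent to the letter of an earlier block, no such word is new, and the block has one member. These blocks contribute at most $v$ members. The remaining blocks have pairwise nonadjacent letters, so there are at most $\alpha$ of them. Deleting the first letter turns each of them into an expanding sequence of words of length $k-1$. This proves the claim, and induction gives $\sigma_k\le kv\alpha^{k-1}$.

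*An upper bound on revenue.* In any REFP, a winner $j$ pays $2^j\mu_j\le1$, where $\mu_j=\min_{i\in\Gamma_j}p_i$. For an integer $c\ge0$, consider the winners whose payments lie in $(2^{-c-1},2^{-c}]$. If $j'<j$ are two of them, then
$$\mu_{j'}>2^{-j'-c-1}\ge2^{-j-c}\ge\mu_j .$$
A cheapest type in $\Gamma_j$ therefore lies outside every such $\Gamma_{j'}$. So these winners form an expanding sequence, and together pay at most $2^{-c}\sigma_k$. Summing over $c$, we obtain
$$\alpha^k\le\mathrm{REV}\le2\sigma_k\le2kv\,\alpha^k .$$
Finally, $n^{\tau-\epsilon}=O(q^{1-\epsilon})$. Taking $k$th roots, an approximation with this ratio would estimate $\alpha$ within $O(v^{1-\epsilon+1/k})$. This is NP-hard because $1/k<\epsilon$. □

## 7 CONCLUSION AND FUTURE DIRECTIONS

For SI bidders, welfare can be approximated within $O(\sqrt n)$ for any supplies and demands. The same holds for REFP revenue whenever demands are at most $2^{\sqrt n}$. Beyond that point the two problems separate, and for unrestricted binary demands the best exponent for revenue is 1 unless P = NP.

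We do not know whether the factor $\sqrt{\log n}$ in Theorem 5.2 can be removed. Our results are worst-case bounds, and we have not compared the algorithms experimentally with AGN's heuristics. It would also be useful to know how much protection losers can be given, within the limits set by Example 2.2, while keeping these ratios.

## REFERENCES

- E. Areyan Viqueira, A. Greenwald, and V. Naroditskiy. 2017. On approximate welfare- and revenue-maximizing equilibria for size-interchangeable bidders. arXiv:1708.03097.
- A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove, and J. Matuschke. 2018. Matchings with lower quotas: Algorithms and complexity. *Algorithmica*. arXiv:1412.0325.
- N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8.
- V. Bilò, M. Flammini, G. Monaco, and L. Moscardelli. 2022. Pricing problems with buyer preselection. *JAIR* 74.
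- L. Blumrosen and N. Nisan. 2005. On the computational power of iterative auctions. *EC*.
- P. Briest and P. Krysta. 2011. Buying cheap is expensive: Approximability of combinatorial pricing problems. *SIAM J. Computing* 40.
- P. Chalermsook, B. Laekhanukit, and D. Nanongkai. 2013a. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. *SODA*.
- P. Chalermsook, B. Laekhanukit, and D. Nanongkai. 2013b. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *FOCS*. arXiv:1308.2617.
- M. Cheung and C. Swamy. 2008. Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. *FOCS*.
- M. Dawande, J. Kalagnanam, P. Keskinocak, F. S. Salman, and R. Ravi. 2000. Approximation algorithms for the multiple knapsack problem with assignment restrictions. *J. Combinatorial Optimization* 4.
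- K. Elbassioni, M. Fouz, and C. Swamy. 2010. Approximation algorithms for non-single-minded profit-maximization problems with limited supply. *WINE*. arXiv:1312.0137.
- M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- J. Hartline and V. Koltun. 2005. Near-optimal pricing in near-linear time. *WADS*.
- M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen. 2026. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893.
- D. Lehmann, L. O'Callaghan, and Y. Shoham. 2002. Truth revelation in approximately efficient combinatorial auctions. *JACM* 49.
- D. Zuckerman. 2007. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3.

# APPENDIX

## Proof of Lemma 3.2

For a pair $e=(j,b)$, write $j(e)=j$ and $s_i(e)=b_i/N_i$. Feasibility of $z$ gives $\sum_e z_es_i(e)\le\lambda$ for every $i$. Call $e$ **wide** if it exhausts more than $\sqrt n/2$ types, and **narrow** otherwise.

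*Wide pairs.* Summing the supply constraints over $i$ shows that the wide pairs have total mass at most $2\lambda\sqrt n$. Hence
$$\sum_{e\text{ wide}}w_ez_e\le2\lambda\sqrt n\,\max_e w_e .\tag{2}$$

*Narrow pairs.* By normality, a narrow pair uses at most $k=\lfloor\sqrt n/2\rfloor+1$ types. For distinct narrow pairs $e,f$, define
$$\pi(e,f)=\mathbf 1[j(e)=j(f)]+\sum_{i:\,s_i(e)>1/2}\mathbf 1[s_i(f)>1/2]+\sum_{i:\,0<s_i(e)\le1/2}2s_i(f).$$
Each term indexed by $i$ is at most $2s_i(f)$. Therefore
$$\sum_{f\ne e}z_f\,\pi(e,f)\le1+2\lambda k .\tag{3}$$

Given a set $Q$ of narrow pairs, let $S(Q)$ consist of those $e\in Q$ with $\sum_{f\in Q\setminus\{e\}}\pi(e,f)<1$. We check that $S(Q)$ is a feasible allocation. No two of its pairs share a bidder. Fix a type $i$. If some $e\in S(Q)$ has $0<s_i(e)\le1/2$, then the other members of $Q$ together use less than half of type $i$, so its supply is respected. Otherwise every member of $S(Q)$ that uses $i$ takes more than half of it, and the second term of $\pi$ allows at most one such member.

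By the definition of $S(Q)$,
$$\sum_{e\in S(Q)}w_e\ \ge\ \Phi(Q):=\sum_{e\in Q}w_e\Big(1-\sum_{f\in Q\setminus\{e\}}\pi(e,f)\Big).$$
Put each narrow pair $e$ in $Q$ independently with probability $\theta z_e$, where $\theta=1/(2+4\lambda k)$. By (3),
$$\mathbb E\,\Phi(Q)\ge\frac\theta2\sum_{e\text{ narrow}}w_ez_e .$$
The function $\Phi$ is a multilinear quadratic in the membership indicators, so its conditional expectations can be computed exactly in polynomial time. Fixing the indicators one at a time, we find a set $Q$ with $\Phi(Q)$ at least this expectation. Since $2/\theta=4+8\lambda k$,
$$\sum_{e\text{ narrow}}w_ez_e\le\big(4+\lambda(4\sqrt n+8)\big)\sum_{e\in S(Q)}w_e .\tag{4}$$

Return the heavier of $S(Q)$ and a single pair of maximum weight. Adding (2) and (4) proves the lemma. □

## Proof of Theorem 5.2

Let $(X,p)$ be the outcome of Lemma 4.1, and let $P$ be the total payment of its mixed winners. The next lemma enumerates prices on a geometric grid, a device used by Hartline and Koltun [2005].

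LEMMA A.1. *For $n\ge2$ and an integer $1\le t\le n$, a REFP with revenue at least $tP/(48n)$ can be found in time $(n\log(2I^*))^{O(t)}$ times a polynomial in the input size.*

PROOF. *The algorithm.* The **grid** consists of 0 and the numbers $R^*2^{-\ell}$ for integers $0\le\ell\le\lceil\log(nI^*)\rceil$. A **template** specifies:

- $t$ slots, with integer quotas $q_{is}\ge0$ for each type $i$ and slot $s$, such that at most $t$ quotas are nonzero and $\sum_s q_{is}\le2n$ for each $i$;
- a grid price for each type that has a nonzero quota. All other types have price $R^*$.

A template is described by at most $t$ tuples of the form (type, slot, quota, price). So there are $(n\log(2I^*))^{O(t)}$ templates.

A bidder **fits** slot $s$ if, at the template's prices, it demands a bundle $b$ with $b_i\le q_{is}N_i/(2n)$ for all $i$. To test this, fill its demand greedily under these bounds, rounded down, and compare the cost with its unrestricted minimum cost and its reward. Any matching of bidders to slots that they fit gives a REFP. For each template, compute a matching of maximum total payment. Output the best outcome found, including the single-winner outcome, and call its revenue $A$. Thus $A\ge R^*$.

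*Six classes of winners.* Consider the forest spanned by the mixed winners and the types, and root each component at a type. Color each winner by its depth modulo 4, which is 1 or 3. Two winners of the same color can share a type only if it is the parent of both.

Order the children of each type $i$ arbitrarily, and divide them into three parts: the longest prefix that holds at most $N_i/2$ copies of $i$, the next child, and the rest. The rest hold fewer than $N_i/2$ copies of $i$. Color and part number define six classes. Within a class, each type is either held by at most one winner or at most half sold. Some class pays at least $P/6$.

*A small set of winners.* This class has at most $2n$ support edges. Sort its winners by nonincreasing payment per incident edge, and let $J$ be the longest prefix with at most $t$ edges. Write $P_J$ for the total payment of $J$.

If $J$ is the whole class, then $P_J\ge P/6$. Otherwise, $J$ and the next winner together have more than $t$ edges, and they pay on average at least $P/(12n)$ per edge. In either case,
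$$P_J\ge\frac{tP}{12n}-R^* .\tag{5}$$

*A template for $J$.* Delete all winners outside $J$, round all prices down to the grid, and raise the prices of unsold types to $R^*$. By (O1), (O3) and (O2), the result is a REFP. Call its prices $p'$. A sold type has $p_i\le R^*$, and hence $p_i\le2p'_i+R^*/(nI^*)$. At most $nI^*$ copies are sold, so the new revenue is at least $(P_J-R^*)/2$.

Give each $j\in J$ its own slot, with quotas $\lceil2nx_{ij}/N_i\rceil$. At most $t$ quotas are nonzero. A type with one holder has total quota at most $2n$. Any other type is at most half sold, so its total quota is at most $n+|J|\le2n$. These quotas and the prices $p'$ therefore form a template, and each member of $J$ fits its slot.

Thus $P_J\le2A+R^*$. With (5), this gives $tP/(12n)\le2A+2R^*\le4A$. □

To prove the theorem, let $L=\log I^*$ and $L_0=\sqrt{n\log n}$. If $L\le L_0$, Theorem 4.4 suffices. Otherwise, apply Lemma A.1 with $t=\lceil\sqrt{n/\log n}\,\rceil\le n$, run Algorithm 2 with $g=\lceil\sqrt n\,\rceil$, and keep the better outcome. By Corollary 4.2 and Lemma 4.3, its revenue $A$ satisfies
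$$\mathrm{REV}\le P+\mathrm{PURE}\le\Big(\frac{48n}{t}+3\Big\lceil\frac ng\Big\rceil\Big)A=O(\sqrt{n\log n})\,A .$$

It remains to bound the running time. Since $L>\sqrt n$, we have $2^g\le2I^*$. Also $L_0\le n$ and $t\le2\sqrt{n/\log n}\le2L_0$, so
$$t\log(nL)=t\log(nL_0)+t\log(L/L_0)\le4L_0+tL/L_0\le6L .$$
The number of templates is therefore $2^{O(L)}=(I^*)^{O(1)}$. □
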